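# Coupling from the past for perpetuities with one, two and many modes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Running a Markov chain for its mixing time gives an approximate sample from its stationary distribution. Coupling from the past (CFTP), due to Propp and Wilson [13], gives an exact one, but has to wait until copies of the chain coalesce. For a monotone chain on a finite ordered set, they show that this costs at most a factor logarithmic in the height of the order. On the real line their bound says nothing.

We study this cost for the perpetuities defined by

$$X \stackrel{\mathcal L}{=} A(1+X) \tag{1}$$

and

$$X \stackrel{\mathcal L}{=} qX+B. \tag{2}$$

Fawzi [6] samples them by combining a dominating chain with Wilson's layered multishift coupler [16]. He assumes, as a simplification, that the noise ($\ln A$ or $B$) has a unimodal density. We show that the number of modes governs how far such a method can be improved.

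- **One mode.** For either equation, suppose that some coupling, even one that looks into the future, makes two chains agree after $n$ steps with probability $1-d$. Then an explicit monotone update, which uses two layers instead of one, does so with probability at least $1-\sqrt{2d}$. On a bounded state space with mixing time $\tau$, CFTP then needs at most $3\tau$ steps on average, and $\tau/4$ are necessary.
- **Many modes.** For (2) with $k$ modes, a similar guarantee holds after $n(1+\ln k/\ln(1/q))$ steps, if $d$ bounds the distance for all pairs of intermediate starting points too. As $k\to\infty$, this factor is asymptotically the best possible for methods that couple one step at a time.
- **Two modes.** There are equations (2) with two modes and mixing time at most $2m\log_2m$ for which all these methods need $\Omega(m^{6/5})$ steps.

The best studied case is the Vervaat perpetuity, where $A=U^{1/\beta}$. Devroye and Fawzi [5] treat $\beta=1$, Fill and Huber [7] treat all $\beta$, and Cloud and Huber [4] reduce the number of steps to $O(\beta\ln\beta)$. We find that the optimum for dominated CFTP on this chain is $(\frac12+o(1))\beta\ln\beta$. For more general perpetuities, Blanchet and Sigman [1] obtain finite expected time.

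Rogers [14] and Kendall, Majka and Mijatović [11] identify couplings of unimodal random walks that are optimal among Markovian ones, whereas we compare with all couplings. That Markovian couplings can lag behind mixing is known for other chains, from Burdzy and Kendall [3] and Kumar and Ramesh [12].

Our lower bounds concern coalescence. They do not apply to samplers based on, say, rejection or infinite divisibility.

## 2 Preliminaries

### 2.1 Notations

The letters $U$ and $V$ denote independent uniforms on $[0,1]$, and $\|z\|$ is the distance from $z$ to the nearest integer. The total variation distance is $d(X,Y)=\sup_E|\mathbb P\{X\in E\}-\mathbb P\{Y\in E\}|$. We put

$$w(d)=\sqrt{2d-d^2},$$

a concave increasing function on $[0,1]$.

A density is *unimodal* if it is nondecreasing up to some point and nonincreasing afterwards. It may be unbounded. It *has $k$ modes* if it is a mixture of at most $k$ unimodal densities.

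We use the following bound of Bobkov and Chistyakov [2].

**Property 1.** *If independent random variables have densities bounded by $M_1,\dots,M_n$, their sum has a density bounded by $\sqrt2\,(\sum_iM_i^{-2})^{-1/2}$.*

### 2.2 Stochastic equations

In (1) we assume $0<A\le1$. In (2) we assume $0<q<1$, $B\ge0$ and $\mathbb E\{\ln(1+B)\}<\infty$. The noise $\xi$, equal to $\ln A$ or $B$, has a density $f$. Both chains have the form

$$X_t=g(h(X_{t-1})+\xi_t) \tag{3}$$

with $g$ and $h$ increasing. For (1), take $g=\exp$ and $h(x)=\ln(1+x)$. For (2), take $g(x)=x$ and $h(x)=qx$. From any starting point, $X_t$ converges in law to the perpetuity.

For chains started at $x$ and $x'$, let $d_n(x,x')$ be their total variation distance after $n$ steps. Let $K_n(x,x')\le d_n(x,x')$ be the largest difference between their distribution functions. Chains driven by the same noise approach each other, and translation is continuous in $L^1$, so $d_n(x,x')\to0$.

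In the *bounded case* an interval $[0,M]$ is invariant. The mixing time $\tau$ is then the first $n$ such that $d_n\le1/4$ on $[0,M]^2$.

### 2.3 Coupling from the past

Every coupling satisfies

$$\mathbb P\{X_n\ne X_n'\}\ge d_n(x,x'). \tag{4}$$

A coupling is *Markovian* if both chains are adapted to a filtration $(\mathcal F_t)$ and, given $\mathcal F_{t-1}$, each makes a transition with the law (3). Methods that draw one random update per step give Markovian couplings, even if the update is not monotone or is chosen in view of the past.

A *dominating chain* [10] is a stationary process $(D_t,\xi_t)$ in which $\xi_t$ is independent of the past and $D_t\ge g(h(D_{t-1})+\xi_t)$. We assume that it can be simulated backwards, like those of [6]. In the bounded case we take $D_t=M$.

Dominated CFTP uses updates that keep the chains below $D$. It can stop $n$ steps into the past only if all chains started in $[0,D_{-n}]$ at time $-n$ agree at time $0$. The same then holds for every larger $n$. By (4), the probability of stopping within $n$ steps is therefore at most $1-\mathbb E\{d_n(0,D_0)\}$. In the bounded case it is at most $1-\sup d_n$, so the expected number of steps is at least $\tau/4$.

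### 2.4 Problems to face

The multishift coupler attains (4) in one step, but it can be poor over many steps. Take (2) with $B$ uniform and $\gamma=1-q$ small. The coupler rounds $qx$ up to the grid $\mathbb Z+V$. An integer gap $j\le1/\gamma$ becomes $j-1$ with probability $\gamma j$ and is unchanged otherwise. Closing a gap of $\lfloor\gamma^{-1/2}\rfloor$ thus takes about $\frac1{2\gamma}\ln\frac1\gamma$ steps on average.

For this gap, Property 1 gives $K_n=O(q^n)$ when $n\ge1/\gamma$, and Theorem 1 below will close it in $O(1/\gamma)$ steps on average. What goes wrong is that chains which fail to coalesce move almost in parallel. We need them to move independently, without losing monotonicity.

Section 3 does this for one mode. Section 4 finds the cost of many modes, and Section 5 treats two.

## 3 The procedure

### 3.1 The update

Let $f$ be unimodal and $a<b$. We construct a random nondecreasing map $\phi$ on $[a,b]$ such that each $\phi(c)-c$ has density $f$.

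The *layer* at height $y>0$ is the interior $(\lambda_y,\rho_y)$ of the interval $\{f>y\}$. Lower layers contain higher ones. To *draw a point* is to generate $\xi$ with density $f$ and set $y=Uf(\xi)$, so that $(\xi,y)$ is uniform under the graph of $f$. As in [6], we assume that we can draw points and compute layers.

Put $\Delta=b-a$ and $e_y=\min(\Delta,\rho_y-\lambda_y)$, with $e_y=0$ for an empty layer. For $c\in[a,b]$ write $\theta=(c-a)/\Delta$. For $0<s<1$ define

$$G(c;y,s)=\begin{cases}c+\lambda_y+(s-\theta)e_y&\text{if }\theta\le s,\\ c+\rho_y-(\theta-s)e_y&\text{if }\theta>s.\end{cases}$$

This value lies in $[c+\lambda_y,c+\rho_y]$. As a function of $c$, it has slope $1-e_y/\Delta\ge0$, except at $\theta=s$, where it jumps from $c+\lambda_y$ up to $c+\rho_y$.

Call $(b+\lambda_y,a+\rho_y)$ the *core* of the layer. It is empty if the layer is shorter than $\Delta$. For uniform $s$, the point $G(c;y,s)$ is uniform on $(c+\lambda_y,c+\rho_y)$ with the core removed, a set of length $e_y$.

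The update is as follows.

1. Draw a point $(\xi,y)$. If $\xi+\Delta<\rho_y$, set $\phi(c)=b+\xi$ for all $c$.
2. Otherwise, draw points $(\xi',y')$ until $\xi'<\lambda_{y'}+\Delta$, and put
$$s=1-\frac{\rho_y-\xi}{e_y},\qquad s'=\frac{\xi'-\lambda_{y'}}{e_{y'}}.$$
Let $s^*=s$ if $y<y'$, and $s^*=s'$ otherwise. Set
$$\phi(c)=\begin{cases}G(c;y',s')&\text{if }\theta\le s^*,\\ G(c;y,s)&\text{if }\theta>s^*.\end{cases}$$

When $a=b$ we just set $\phi(b)=b+\xi$. Case 2 has probability $\sigma=\int e_y\,dy$, and its loop takes $1/\sigma$ trials on average. So an update costs at most two points on average.

**Lemma 1.** *The map $\phi$ is nondecreasing, $\phi(b)=b+\xi$, and $\phi(c)-c$ has density $f$ for every $c$. Given case 2, $\phi(a)$ and $\phi(b)$ are independent.*

*Proof.* In case 2, substitution gives $\phi(a)=a+\xi'$ and $\phi(b)=b+\xi$. Given this case, the pairs $(y,s)$ and $(y',s')$ are independent, with the same density $e_y/\sigma$. This proves the assertions about the endpoints.

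Monotonicity needs checking only at the point $c$ where $\theta=s^*$. If $y'<y$, then
$$\phi(c)=c+\lambda_{y'}\le c+\lambda_y\le G(c;y,s).$$
If $y<y'$, then $\phi(c)\le c+\rho_{y'}\le c+\rho_y$, which is the right limit of $\phi$ at $c$.

Now fix $c$. In case 2, one of $G(c;y,s)$ and $G(c;y',s')$ is used and the other is discarded. Exchanging the two pairs preserves their joint law and the value of $s^*$, and swaps these roles. So the used and the discarded values have the same law, which must be that of $G(c;y,s)$.

Consequently, case 2 contributes to the density of $\phi(c)$ at $u$ the measure of the heights $y$ for which $u$ is in $(c+\lambda_y,c+\rho_y)$ but not in the core. Case 1 contributes the measure of the heights for which $u$ is in the core. The total is $f(u-c)$ for almost every $u$. □

At the two endpoints, $\phi$ is the classical maximal coupling with independent residuals [15]. The purpose of the construction is to fill in the points between them monotonically.

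### 3.2 Coalescence

Given a lower chain $X_t$ and an upper chain $X_t'$, take $a=h(X_t)$ and $b=h(X_t')$, and move each $z\in[X_t,X_t']$ to $g(\phi(h(z)))$. Other states can be moved by (3), with the same $\xi$. Letting the update depend on the bounding chains is an idea used by Cloud and Huber [4], and in the Vervaat case our two bounding chains have the same joint law as theirs.

To analyse this coupling, let $\tilde X$ and $\tilde X'$ be *independent* chains started at $x$ and $x'$, and put

$$H_n(x,x')=\mathbb E\{\operatorname{sgn}(\tilde X_n'-\tilde X_n)\}.$$

For processes that cannot cross without meeting, this is the probability of not having met, by the formula of Karlin and McGregor [9]. Our chains can jump over each other, but an inequality survives.

**Theorem 1.** *Suppose that the noises in (3) are independent and have unimodal densities, which may vary from step to step. For $x\le x'$ and $n\ge1$, the coupling above satisfies*

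$$\mathbb P\{X_n\ne X_n'\}\le\sqrt{H_n(x,x')}\le w(K_n(x,x'))\le\sqrt{2d_n(x,x')}.$$

*Proof.* We prove the first inequality by induction. It holds for $n=0$, where $H_0(x,x')=\operatorname{sgn}(x'-x)$, and it is trivial for $x=x'$. Let $x<x'$, and let $H$ be the function corresponding to steps $2,\dots,n$. It is antisymmetric. It is also nondecreasing in its second argument, since (3) is monotone. We extend it bilinearly to measures.

Write the laws of $X_1$ and $X_1'$ as $\mu+\nu$ and $\mu+\nu'$. Here $\mu$ comes from case 1, while $\nu$ and $\nu'$ come from case 2 and have mass $\sigma$. By antisymmetry,

$$H_n(x,x')=H(\mu+\nu,\mu+\nu')=H(\nu,\nu')+\big[H(\mu,\mu+\nu')-H(\mu,\mu+\nu)\big].$$

The bracket is nonnegative because $X_1\le X_1'$. Hence $H(\nu,\nu')\le H_n(x,x')$.

In case 1 the chains coalesce. Given case 2, the pair $(X_1,X_1')$ is ordered and has law $\nu\otimes\nu'/\sigma^2$, by Lemma 1. The induction hypothesis and Jensen's inequality give

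$$\mathbb P\{X_n\ne X_n'\}\le\sigma\int\sqrt H\,\frac{d(\nu\otimes\nu')}{\sigma^2}\le\sqrt{H(\nu,\nu')}\le\sqrt{H_n(x,x')}.$$

For the second inequality, let $F$ and $F'$ be the distribution functions of $\tilde X_n$ and $\tilde X_n'$. They are continuous, so $F(\tilde X_n)$ is uniform and

$$\mathbb P\{\tilde X_n'<\tilde X_n\}=\mathbb E\{F'(\tilde X_n)\}\ge\mathbb E\{(F(\tilde X_n)-K_n)_+\}=\tfrac12(1-K_n)^2.$$

Thus $H_n\le1-(1-K_n)^2=w(K_n)^2$. The last inequality follows from $K_n\le d_n$. □

### 3.3 The algorithm

Cut the past into blocks of lengths $n_1,n_2,\dots$, the first ending at time $0$.

- For $j=1,2,\dots$, extend the dominating chain and its noises back to the beginning of block $j$.
- Run the two bounding chains through this block, starting from $0$ and from the value of $D$. At time $t$, use $\xi_t$ as the $\xi$ of the update, and store the update.
- Stop at the first block in which the two chains coalesce.
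- Carry their common value to time $0$ through the stored updates, and return it.

**Theorem 2.** *Suppose that the noise in (1) or (2) is unimodal and that a dominating chain is available. If $n_j\to\infty$, the algorithm stops almost surely and returns an exact sample. In the bounded case this also holds with all $n_j=\tau$, and the expected number of steps into the past is then at most $3\tau$.*

*Proof.* By Lemma 1 the upper chain follows (3) with the noises $\xi_t$, so it stays below $D$. A value leaving one block therefore lies between the bounding chains of the next.

Start a path from $0$ at the beginning of block $j$, and call its value at time $0$ $Y^j$. By Lemma 1 this path has the transitions (3), so $Y^j$ converges in law to the perpetuity. If the algorithm stops at block $J$, then $Y^j$ equals the output for all $j\ge J$. So the output is exact provided that $J<\infty$ almost surely.

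By Theorem 1, block $j$ fails with probability $\varphi_j\le\mathbb E\{w(d_{n_j}(0,D_0))\}$. This tends to $0$ if $n_j\to\infty$. In the bounded case with $n_j=\tau$, the blocks are independent and $\varphi_j\le w(1/4)<2/3$. □

The bound $3\tau$ is within a factor $12$ of the lower bound of Section 2.3. For arbitrary block lengths, the expected number of steps is at most

$$n_1+\sum_{j\ge1}n_{j+1}\varphi_j. \tag{5}$$

### 3.4 Analysis of running time for Vervaat perpetuities

**Theorem 3.** *Let $A=U^{1/\beta}$ in (1), and let $\beta\to\infty$. With a suitable dominating chain and block lengths, the algorithm goes $(\frac12+o(1))\beta\ln\beta$ steps into the past on average. Every dominated CFTP method for this chain, in the sense of Section 2.3, needs at least $(\frac12-o(1))\beta\ln\beta$.*

*Proof.* Assume $\beta\ge2$ and put $r=\mathbb E\{A\}=\beta/(\beta+1)$.

For the upper bound, use the dominating random walk of [6, Section 4] with threshold $\kappa=\lceil4\beta\rceil$. In our notation it is reflected at $\kappa+1$. It goes up if $A\ge1-1/(\kappa+1)$, and down if $A\le1-2/(\kappa+1)$. These events have probabilities at most $1/4$ and at least $1/2$, so $\mathbb E\{D_0\}\le\kappa+2$.

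The chain from $0$ has at time $n$ the law of $\sum_{i\le n}e^{-\Gamma_i/\beta}$, where the $\Gamma_i$ are the arrival times of a unit Poisson process. Let $m=\lceil\beta\rceil<n$ and $R=\Gamma_{m+1}/\beta$. Given $\Gamma_{m+1},\Gamma_{m+2},\dots$, the first $m$ terms add up like $m$ independent copies of $e^{-RU}$, whose density is at most $e^R/R$. By Property 1, the density of $X_n$ is at most

$$\sqrt{2/m}\;\mathbb E\{e^R/R\}=\sqrt{2/m}\,\frac\beta m\Big(1-\frac1\beta\Big)^{-m}\le\frac{12}{\sqrt\beta}.$$

The chain from $z$ can be written $X_n+zA_1\cdots A_n$. With $\tilde X_n$ an independent copy of $X_n$, we get

$$H_n(0,z)=2\,\mathbb P\{X_n<\tilde X_n<X_n+zA_1\cdots A_n\}\le24zr^n/\sqrt\beta.$$

Choose $n=\lceil(\beta+1)(\frac12\ln\beta+\ln\ln\beta)\rceil$ and $n_j=jn$. Theorem 1 gives
$$\varphi_j=O\big(\beta^{1/4}(\sqrt\beta\ln\beta)^{-j/2}\big),$$
so (5) is $n(1+o(1))$.

For the lower bound, a chain started at a point of $[0,\beta]$ keeps its mean at most $\beta$. Its variance $v_t$ then satisfies $v_{t+1}\le\frac\beta{\beta+2}(v_t+1)$, so $v_t\le\beta/2$. The means of the chains from $0$ and $\beta/2$ differ by $\beta r^n/2$. Chebyshev's inequality at their midpoint, together with monotonicity, gives

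$$1-d_n(0,z)\le\frac{16}{\beta r^{2n}}\le\frac{16e^{2n/\beta}}\beta\qquad\text{for }z\ge\beta/2.$$

Any $D_0$ is stochastically larger than the perpetuity, which has mean $\beta$ and variance $\beta/2$. Hence $\mathbb P\{D_0<\beta/2\}\le2/\beta$. The probability of stopping within $\beta(\frac12\ln\beta-\ln\ln\beta)$ steps is thus at most $2/\beta+16/\ln^2\beta$. □

## 4 A method for several modes

From now on we consider equation (2).

### 4.1 Coupling

Let $f=\sum_{j\le k}p_jf_j$, with each $f_j$ unimodal. At each step, draw a label $j$ with probability $p_j$ and use the update of Section 3.1 for $f_j$. If the noise is prescribed by a dominating chain, draw the label from its conditional law. The algorithm is otherwise unchanged.

**Theorem 4.** *Let $B$ have $k$ modes, and suppose that $d_n\le d\le1/2$ on $[x,x']^2$. Then this coupling satisfies*

$$\mathbb P\{X_N\ne X_N'\}\le w(2d)\qquad\text{for all }N\ge n\Big(1+\frac{\ln k}{\ln(1/q)}\Big).$$

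*Proof.* Assume $x<x'$. Put $\delta=q^n(x'-x)$, and let $S=\sum_{i<n}q^iB_{N-i}$ be the contribution of the last $n$ noises. By assumption, $d(S,S+u)\le d$ for $0\le u\le\delta$. In particular, $S$ falls in any interval of length $\delta$ with probability at most $d$, so $S+\delta U$ has density at most $d/\delta$. For every set $E$ of Lebesgue measure at most $\delta$, it follows that

$$\mathbb P\{S\in E\}\le d+\mathbb P\{S+\delta U\in E\}\le2d. \tag{6}$$

Condition on all the labels. The noises are then independent and unimodal, so Theorem 1 bounds the probability of failure by $w(K)$. Here $K$ is the largest conditional probability that $X_N$ falls in an interval of length $q^{N-n}\delta$.

Removing independent summands can only increase this largest probability. So $K\le\mathbb P\{S\in I_J\mid J\}$, where $J$ lists the last $n$ labels and $I_J$ is a best interval of that length for $S$ given $J$. The union of all the $I_J$ has measure at most $k^nq^{N-n}\delta\le\delta$. By (6), $\mathbb E\{K\}\le2d$, and the concavity of $w$ finishes the proof. □

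In the bounded case, the chain from $0$ is at most $(1-q^n)M$ and the chain from $M$ is at least $q^nM$. Hence $q^\tau\le1/2$ and $\ln k/\ln(1/q)\le\tau\log_2k$. Since $w(1/2)<7/8$, blocks of equal length give an exact sample in at most

$$8\lceil\tau+\tau^2\log_2k\rceil \tag{7}$$

steps on average.

### 4.2 An obstruction to coalescence

Our coupling gives both chains the same label and waits for the factor $q$ to shrink their gap. Another coupling might try to cancel the gap by giving them different labels. The next lemma shows that this rarely works when the modes are narrow.

**Lemma 2.** *Let $B=Z+\varepsilon V$, where $Z$ is independent of $V$ and takes finitely many values, more than $\varepsilon$ apart. Let $\mathcal D$ be the set of their nonzero differences, and put $r=\varepsilon q^{-N}/(1-q)$. Assume that:*

- *in any coupling of two copies $Z,Z'$, we have $\mathbb P\{Z\ne Z'\}\le p'$, and $\mathbb P\{Z'-Z=\eta\}\le p$ for each $\eta\in\mathcal D$;*
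- *distinct pairs $(t,\eta)$ with $1\le t\le N$ and $\eta\in\mathcal D$ give numbers $q^{-t}\eta$ more than $2r$ apart.*

*If $|x'-x|>r$, then under any Markovian coupling the chains meet by time $N$ with probability at most $p(1+Np')$.*

*Proof.* The transitions of the two chains determine their variables $Z_t$ and $Z_t'$. Put $\eta_t=Z_t'-Z_t$ and

$$W_t=x'-x+\sum_{i=1}^tq^{-i}\eta_i.$$

For $t\le N$, the quantity $q^{-t}(X_t'-X_t)$ differs from $W_t$ by at most $r$. So if the chains meet by time $N$, there is a first $t\le N$ with $|W_t|\le r$. Necessarily $t\ge1$ and $\eta_t\ne0$.

Call $j$ *active* if $j=0$ or $\eta_j\ne0$. The last active time $j$ before $t$ satisfies $|W_j+q^{-t}\eta_t|\le r$.

For any fixed $j$, at most one pair $(t,\eta)$ with $j<t\le N$ satisfies $|W_j+q^{-t}\eta|\le r$. This pair is determined by $\mathcal F_j$. Given $\mathcal F_j$, the event $\eta_t=\eta$ then has probability at most $p$. Summing over $j$, the probability of meeting is at most

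$$p\sum_{j<N}\mathbb P\{j\text{ is active}\}\le p(1+Np').$$
□

### 4.3 A matching lower bound

**Theorem 5.** *Fix $0<q<1$ and $n\ge7$. For every large $k$, there is a bounded $B$ with $k$ modes and an invariant interval $[0,M]$, with $M>1$, such that:*

- *$d_n\le2q^n/(1-q)$ on $[0,M]^2$;*
- *under any Markovian coupling, chains started at distance at least $1$ meet within $(n-6)\ln k/\ln(1/q)$ steps with probability $O(\ln k/k)$.*

*The implied constant depends on $q$ and $n$.*

*Proof.* Choose $z_1,\dots,z_k$ independently and uniformly in $[0,1]$. Let $Z$ be uniform on these points, and take

$$\varepsilon=k^{1-n},\qquad B=Z+\varepsilon V,\qquad M=\frac{1+\varepsilon}{1-q}.$$

We show that both properties hold with probability tending to one over the choice of the $z_j$.

For the first, it is enough to bound $d(S,S+\delta)$ for $0\le\delta\le q^nM$, where $S=\sum_{i<n}q^iZ_i+\varepsilon V$. Indeed, adding the remaining independent uniforms cannot increase the distance. The word formed by the $n$ labels has a repeated letter with probability at most $n^2/k$. Given that it has none, $S$ has a density $\psi$. Its value $\psi(u)$ is the average, over words $J$ with distinct letters, of $\varepsilon^{-1}\mathbb I_{E_J}$, where

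$$E_J=\Big\{u-\varepsilon\le\sum_{i<n}q^iz_{J_i}\le u\Big\}.$$

The mean $\bar\psi(u)$ of $\psi(u)$ is the density of $\sum_{i<n}q^iU_i+\varepsilon V$. To bound the variance, we divide the pairs of words into three kinds.

- Words with no common letter give independent events.
- Words with different but intersecting sets of letters form a fraction at most $n^2/k$ of the pairs. Each word has a letter that the other lacks. Conditioning on all the other $z_j$ gives $\mathbb P\{E_J\cap E_{J'}\}\le(\varepsilon q^{-n})^2$.
- Words with the same set of letters form a fraction $1/\binom kn$. For these we use $\mathbb P\{E_J\}\le\varepsilon$.

The variance is therefore $O(1/k)$, uniformly in $u$. Both densities vanish outside $[0,M]$, so $\mathbb E\{\int|\psi-\bar\psi|\}=O(k^{-1/2})$. Because of the summand $U_0$, translating $\bar\psi$ by $\delta$ moves it by at most $\delta$ in total variation. Hence

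$$d(S,S+\delta)\le q^nM+\frac{2n^2}k+\int|\psi-\bar\psi|,$$

which proves the first property.

For the second, let $N=\lfloor(n-6)\ln k/\ln(1/q)\rfloor$, so that $r\le k^{-5}/(1-q)$ in Lemma 2. Consider the expressions $q^{-t}(z_i-z_j)$ with $1\le t\le N$ and $i\ne j$. The difference of any two of them is a linear form in the $z_j$ with a coefficient of absolute value at least $1-q$. It lies in $[-2r,2r]$ with probability at most $4r/(1-q)$. There are at most $N^2k^4$ such differences, so with probability tending to one they all avoid this interval.

In that event, $|z_i-z_j|>qr\ge\varepsilon$ for $i\ne j$, and each nonzero value of $Z'-Z$ determines $Z$. Lemma 2 applies with $p=1/k$ and $p'=1$, and gives the bound $(N+1)/k$. □

Let $k\to\infty$ and then $n\to\infty$. For these laws, the coupling of Theorem 4 succeeds with probability tending to one, and the ratio of its number of steps to the lower bound of Theorem 5 tends to $1$. Keeping $n$ large and fixed also shows that no function of the mixing time alone bounds the cost of CFTP with one-step updates.

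## 5 Perpetuities with two modes

With two modes, there are no positions left to choose at random once the scale is fixed. We use the arithmetic of $q$ instead. The next lemma rests on taking the norm of an algebraic integer, as in Garsia's work on Bernoulli convolutions [8].

**Lemma 3.** *Let $L=2^\ell$ with $\ell\ge1$. For every real $s\in[1,2^{L-2}]$, there is an integer $1\le j\le(\ell+1)L$ with $\|s2^{-j/L}\|\ge1/4$.*

*Proof.* Suppose not. Put $\omega=2^{1/L}$, and $x_i=s\omega^i/(2L)$ for $0\le i<L$. The numbers $x_i,2x_i,\dots,2^\ell x_i$ all have the form $s2^{-j/L}$ with $j$ in the given range. Since $\|2x\|=2\|x\|$ when $\|x\|<1/4$, each $x_i$ is within $1/(4L)$ of an integer $N_i$.

Consider $\alpha=\sum_iN_i\omega^{L-i}$. The polynomial $x^L-2$ is irreducible, so the embeddings of $\mathbb Q(\omega)$ send $\omega$ to $\zeta\omega$, where $\zeta^L=1$. The corresponding image of $\alpha$ is within $1/2$ of

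$$\sum_ix_i(\zeta\omega)^{L-i}=\frac sL\sum_i\zeta^{-i}.$$

This sum equals $s$ for $\zeta=1$ and vanishes otherwise. Hence $\alpha$ is a nonzero algebraic integer whose norm has absolute value at most $(s+\frac12)2^{-(L-1)}<1$. This is impossible. □

Now choose

$$m=L^5,\qquad q=2^{-1/m},\qquad p=L^{-3},\qquad\varepsilon=2^{-L/4}.$$

Let $B=Z+\varepsilon V$, where $Z$ equals $1$ with probability $p$ and $0$ otherwise. Its law is a mixture of two uniforms. We have $1-q\ge1/(2m)$, so the invariant interval $[0,M]$, with $M=(1+\varepsilon)/(1-q)$, has length at most $4m$.

**Theorem 6.** *For all large $\ell$, this chain has mixing time at most $2m\log_2m$. Under any Markovian coupling, chains started at distance at least $1$ meet within $m^{6/5}/8$ steps with probability at most $1/3$.*

*Proof.* We begin with the coupling. Take $N=L^6/8$ in Lemma 2, so that $r\le2m2^{-L/8}$. The numbers $\pm q^{-t}$ are more than $1-q$ apart, which exceeds $2r$ for large $\ell$. Each of the differences $\pm1$ has probability at most $p$, and we can take $p'=2p$. The probability of meeting is thus at most

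$$p+2Np^2=L^{-3}+\tfrac14\le\tfrac13.$$

For the mixing time, let $n=2m\log_2m=10\ell m$ and $S=\sum_{i<n}q^iB_i$. We must bound $d(S,S+\delta)$ for $0\le\delta\le q^nM\le4/m$. Write $\chi(u)=\mathbb E\{e^{2\pi\mathrm iuS}\}$. Both variables lie in $[0,5m]$, so the Cauchy–Schwarz inequality and Plancherel's formula give

$$4\,d(S,S+\delta)^2\le5m\int|\chi(u)|^2\,|1-e^{2\pi\mathrm iu\delta}|^2\,du. \tag{8}$$

The range $|u|\le2$ contributes $O(\delta^2)=O(m^{-2})$ to the integral. The uniform part of $B_0$ gives $|\chi(u)|\le1/(\pi\varepsilon|u|)$, so the range $|u|>2^{L-2}$ contributes $O(2^{-L/2})$.

It remains to consider $2\le|u|\le2^{L-2}$. For each $0\le i_0<L^4$, apply Lemma 3 to $s=|u|q^{i_0}$. This gives an index $i=i_0+L^4j$, smaller than $(\ell+2)m\le n$, with $\|uq^i\|\ge1/4$. These $L^4$ indices are distinct. At each of them,

$$|1-p+pe^{2\pi\mathrm iuq^i}|^2=1-4p(1-p)\sin^2(\pi uq^i)\le1-p.$$

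Hence $|\chi(u)|^2\le e^{-pL^4}=e^{-L}$, and this range contributes $O((2/e)^L)$.

The right side of (8) therefore tends to $0$, uniformly in $\delta$. In particular $\tau\le n$ for large $\ell$. □

For bounded $B$, the best expected cost of CFTP with one-step updates is thus of order $\tau$ when there is one mode. With two modes it can be as large as $\tau^{6/5-o(1)}$, and by (7) it is always $O(\tau^2)$. We have not determined the exact exponent for two modes.
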